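# How Many Beta Vectors Does a Risk-Sensitive POMDP Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta Vector Value Iteration (Zhang, Chen and Huang, 2024) optimizes entropic risk in a partially observable Markov decision process (POMDP) by storing one beta vector per history. We determine how far this exponential number can be reduced. With $S$ hidden states, horizon $H$ and risk level $\gamma$, the worst-case number of vectors per step needed for accuracy $\epsilon$ is $\Theta_S\big((1+\kappa H^2/\epsilon)^{(S-1)/2}\big)$. Here $\kappa=1/(\gamma H)$ for a risk seeker, $\kappa=1$ near risk neutrality, and $\kappa=\min\{|\gamma|H,H^2/\epsilon\}$ under risk aversion. The same quantity is the least memory of an $\epsilon$-optimal controller. At fixed risk level and fixed accuracy per step, a risk seeker needs a bounded number of memory states, while a risk-averse agent needs $\Theta(H^{S-1})$. We also show that under any risk aversion a single time-homogeneous POMDP can require unbounded memory, which cannot happen under risk neutrality.

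## 1 Introduction

Risk-sensitive reinforcement learning (RL) evaluates a policy by a nonlinear functional of its return. When the state is hidden and the functional is the entropic risk, the agent must track both the likely states and the reward accumulated on the way to each of them [2, 3].

Zhang, Chen and Huang [1] study this problem with hindsight observation. They write the value as the logarithm of an inner product between a risk belief and a *beta vector*. Their algorithm, Beta Vector Value Iteration (BVVI), computes one beta vector for each of the $(OA)^{h-1}$ histories at step $h$. They suggest that point-based methods could reduce this cost, but give no bound. This leaves a question:

**How few beta vectors suffice for near-optimal control, and how does the answer depend on the attitude to risk?**

There are two obstacles. First, beta vectors span a multiplicative range of $e^{|\gamma|H}$, so uniform additive approximation gives exponential bounds. Second, a matching lower bound must show that rounding errors accumulate over the whole episode, although a controller may reorganize its memory at every step.

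In this work, we answer the question up to factors that depend only on $S$. Our contributions are as follows.

- *Algorithm.* We give a pruned value iteration whose size has no factor exponential in $|\gamma|H$.
- *Lower bound.* We prove that this size is optimal jointly in $\gamma$, $H$ and $\epsilon$. The regret bound of [1] depends only on $|\gamma|$, but the number of beta vectors depends strongly on the sign of $\gamma$.
- *Example.* For each $\gamma<0$ we construct one time-homogeneous POMDP whose memory requirement at fixed accuracy per step grows polynomially with $H$.
- *Techniques.* In logarithmic coordinates, the beta vectors of a good controller must follow a Gaussian random walk. We prove this by steering the observations at a controlled cost in relative entropy. A singular integral estimate then shows that such a process takes many values.

## 2 Related Work

**Risk-sensitive POMDP.** Risk beliefs and the change to a reference measure come from James, Baras and Elliott [2]; see also [3]. Beta vectors are from [1], and hindsight observation is from [4]. We use the model of [1] but none of its regret analysis.

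**Point-based planning and finite memory.** The correspondence between vectors and controller nodes is classical [5]. The risk-neutral analysis of point-based value iteration [6] corresponds to $(H^2/\epsilon)^{S-1}$ belief points. Gaubert, McEneaney and Qu [7] show that max-plus approximation of one smooth value function in dimension $d$ takes order $\epsilon^{-d/2}$ basis functions. Kutay, Eryilmaz and Shroff [8] study limits of finite-memory control in POMDPs. Chatterjee, Saona and Ziliotto [9] prove that finite memory approximates the long-run risk-neutral value of every POMDP.

**Streaming lower bounds.** Testing a coin of bias $n^{-1/2}$ from $n$ flips needs polynomially many memory states [10, 11]. Wu, Wang and Deng [12] bound the Fisher information that a finite, time-varying memory retains in mean estimation. Their work is the closest to our nearly neutral case. Wang [13] proves that worst-case approximate counting of $k$ symbols needs $\Omega(n/k)^{k-1}$ states, which is the analogue of infinite risk aversion. At a fixed risk level, atypical inputs are discounted by their probability, so a worst-case bound does not apply directly.

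We claim no novelty for the square-root exponent of $1/\epsilon$ or for the risk-neutral case by itself. Our contribution is the joint dependence on risk level, horizon and accuracy, for which we know of no earlier matching bounds.

**Notations.** We write $d=S-1$ and $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes Euclidean norm, volume or cardinality, and $\mathbb B_\rho\subset\mathbb R^d$ is the centered ball of radius $\rho$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $S$ and may change between lines. We set
$$\omega(z)=\min\{|z|,|z|^2\},\qquad \bar u=\max\{u,\sqrt u\}\quad(u>0).$$
Then $\omega(z+z')\le4\omega(z)+4\omega(z')$, and $\omega(t\bar u)\le tu$ for $0\le t\le1$.

## 3 Problem Formulation

**The POMDP model.** There are $S\ge2$ states, $A$ actions and $O$ observations. The first state has law $\mu_1$. At step $h\in[H]$ the agent takes action $a_h$ and earns $r_h(s_h,a_h)\in[0,1]$. The state moves to $s_{h+1}\sim\mathbb T_{h,a_h}(\cdot|s_h)$, which emits $o_{h+1}\sim\mathbb O_{h+1}(\cdot|s_{h+1})$. As in [1], a policy sees only past actions and observations. For $\gamma\ne0$ its value is
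$$J(\pi)=\frac1\gamma\ln\mathcal Z(\pi),\qquad\mathcal Z(\pi)=\mathbb E^\pi e^{\gamma\sum_hr_h(s_h,a_h)}.$$
The agent is risk-seeking if $\gamma>0$ and risk-averse if $\gamma<0$. A policy is $\epsilon$-optimal if $J(\pi)\ge\max_{\pi'}J(\pi')-\epsilon$.

**Controllers.** A controller of *width* $W$ has a start node $m_1\in[W]$ and maps
$$a_h=\alpha_h(m_h),\qquad m_{h+1}=\psi_h(m_h,o_{h+1})\in[W].$$
The maps may depend arbitrarily on $h$ and on the model. Randomization does not help: $\mathcal Z$ is an average over the random seed, so some fixed seed is at least as good.

**Objective.** Let $W^\star(S,H,\gamma,\epsilon)$ be the least $W$ such that every POMDP with $S$ states, horizon $H$, and finite action and observation sets has an $\epsilon$-optimal controller of width $W$.

## 4 Beta Vectors and the Bellman Equations

Define nonnegative matrices by
$$[\mathsf L_{h,a,o}\beta]_s=e^{\gamma r_h(s,a)}\sum_{s'}\mathbb T_{h,a}(s'|s)\,\mathbb O_{h+1}(o|s')\,\beta_{s'}.$$
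The beta vectors of a controller obey the recursion of [1]:
$$\beta_{H+1,m}=\vec1,\qquad\beta_{h,m}=\sum_o\mathsf L_{h,\alpha_h(m),o}\,\beta_{h+1,\psi_h(m,o)}.$$
Their entries lie between $1$ and $e^{\gamma H}$, and $\mathcal Z=\langle\mu_1,\beta_{1,m_1}\rangle$.

The *backup* of a finite set $\mathcal B\subset\mathbb R_{>0}^S$ is
$$\operatorname{Back}_h(\mathcal B)=\Big\{\sum_o\mathsf L_{h,a,o}\beta^o:\ a\text{ an action},\ \beta^o\in\mathcal B\Big\}.$$
Suppose $\mathcal B_{H+1}=\{\vec1\}$ and $\mathcal B_h\subseteq\operatorname{Back}_h(\mathcal B_{h+1})$. Each vector comes with an action and a successor for each observation, so these sets define a controller of width $\max_h|\mathcal B_h|$. Conversely, every controller gives such sets. Hence $W^\star$ is also the number of beta vectors per step that value iteration must retain to certify an $\epsilon$-optimal value.

For a risk belief $\sigma\in\mathbb R_{\ge0}^S$, let $\mathsf F_{\mathcal B}(\sigma)=\operatorname{opt}_{\beta\in\mathcal B}\langle\sigma,\beta\rangle$. Here $\operatorname{opt}$ is the maximum if $\gamma>0$ and the minimum if $\gamma<0$. The Bellman equation is
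$$\mathsf F_{\operatorname{Back}_h(\mathcal B)}(\sigma)=\operatorname{opt}_a\sum_o\mathsf F_{\mathcal B}(\mathsf L_{h,a,o}^\top\sigma).\tag{1}$$

## 5 Algorithm Design

Call $\mathcal B'\subseteq\mathcal B$ a *$\delta$-cover* if $e^{-\delta}\mathsf F_{\mathcal B}\le\mathsf F_{\mathcal B'}\le e^\delta\mathsf F_{\mathcal B}$ on $\mathbb R_{\ge0}^S$.

**Algorithm 1 (Pruned beta vector iteration).**

1. Set $\delta=|\gamma|\epsilon/H$ and $\mathcal B_{H+1}=\{\vec1\}$.
2. For $h=H,\dots,1$, let $\mathcal B_h$ be the $\delta$-cover of $\operatorname{Back}_h(\mathcal B_{h+1})$ constructed in Section 7.
3. Return the controller that starts at a vector attaining $\mathsf F_{\mathcal B_1}(\mu_1)$.

## 6 Main Results

**Theorem 6.1 (Number of beta vectors).** For all $S\ge2$, $\gamma\ne0$, $H\ge8$ and $0<\epsilon\le cH$,
$$W^\star\asymp\Big(1+\underbrace{\kappa}_{\text{risk attitude}}\cdot\underbrace{H^2/\epsilon}_{\text{history dependency}}\Big)^{(S-1)/2},\qquad
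\kappa=\begin{cases}1/(\gamma H),&\gamma H>1,\\1,&|\gamma|H\le1,\\\min\{|\gamma|H,\ H^2/\epsilon\},&\gamma H<-1.\end{cases}$$
Algorithm 1 attains the upper bound. The lower bound holds already for models with $A,O\le C(H/\epsilon)^{S-1}$.

By Hoeffding's lemma, $J$ differs from the expected return by at most $|\gamma|H^2/8$. Letting $\gamma\to0$ extends the bounds to the expected return, with $\kappa=1$. For fixed $\gamma$ and $\epsilon=\epsilon_0H$ with a small constant $\epsilon_0$, the hard models have boundedly many actions and observations, and the growth in $H$ is as follows.

| Risk level | Beta vectors per step |
|---|---|
| $\gamma>0$ | $\Theta(1)$ |
| $\gamma=0$ | $\Theta(H^{(S-1)/2})$ |
| $\gamma<0$ | $\Theta(H^{S-1})$ |

These hard models depend on $H$. Under risk aversion one fixed model suffices, at the price of doubling the states.

**Theorem 6.2 (A time-homogeneous example).** For every $S\ge2$ and $\gamma<0$ there are $\epsilon_0>0$ and a finite POMDP with $2S$ states, whose kernels and rewards depend on neither $h$ nor $H$, with the following property. As $H\to\infty$, the least width of an $\epsilon_0H$-optimal controller is $\Theta(H^{S-1})$, with constants depending on $S$ and $\gamma$.

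**Remark 6.3 (Regret).** Both lower bounds hold when the model is known. A learner that plays controllers of smaller width therefore has regret above $K\epsilon$ after $K$ episodes (with $\epsilon=\epsilon_0H$ in Theorem 6.2), with or without hindsight observation.

## 7 Pruning the Beta Vectors

Without pruning, the backups contain the vectors of all deterministic policies and give the optimal value. By (1), a backup preserves a multiplicative error bound. After $H$ prunings, the error in $\ln\mathcal Z$ is at most $H\delta=|\gamma|\epsilon$. So Algorithm 1 is $\epsilon$-optimal, and it remains to construct small covers.

Put $R=|\gamma|H$, so that $R/\delta=H^2/\epsilon\ge1$. Rescaling coordinates by positive factors preserves the property of being a $\delta$-cover. For $\delta\le1$, a relative error of $\delta/2$ suffices. Lemma A.1 shows that a set in a cube of side $D$ has a subset of size $C(1+D/\eta)^{d/2}$ that preserves $\mathsf F(\sigma)$ up to $\eta|\sigma|$.

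**Near risk neutrality ($R\le1$).** The vectors lie in a cube of side $2R$, and $\mathsf F_{\mathcal B}(\sigma)\ge|\sigma|/e$. Taking $\eta=\delta/(2e)$ gives size $C(R/\delta)^{d/2}$.

**Risk seeking ($\gamma>0$, $R>1$).** Rescale so that each coordinate has maximum $1$ over $\mathcal B$. Then $\mathcal B\subset[0,1]^S$ and
$$\mathsf F_{\mathcal B}(\sigma)\ge\max_s\sigma_s\ge|\sigma|/\sqrt S.$$
Taking $\eta=\min\{\delta,1\}/(2\sqrt S)$ gives size $C(1+1/\delta)^{d/2}$.

**Risk aversion ($\gamma<0$, $R>1$).** We first use a geometric grid, as for approximate Pareto sets [15]. Let $w=\max\{1,\delta\}$. Divide $[-R,R]^d$ into at most $(3R/w)^d$ cubes of side at most $w$. Group the vectors by the cube containing $(\ln(\beta_s/\beta_S))_{s<S}$. In each group let $\beta^0$ have the least last coordinate. Every member satisfies
$$e^{-w}\,\beta_S/\beta^0_S\le\beta_s/\beta_s^0\le e^w\,\beta_S/\beta_S^0\qquad(s\in[S]).$$
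If $\delta\ge1$, then $\beta\ge e^{-\delta}\beta^0$, so $\{\beta^0\}$ covers the group.

If $\delta<1$, discard the members with $\beta_S>e\beta_S^0$, since they satisfy $\beta\ge\beta^0$. After division by $\beta^0$, the others lie in $[e^{-1},e^2]^S$. Lemma A.1 with $\eta=\delta/(2e)$ covers them with $C\delta^{-d/2}$ vectors.

The union over the groups is a $\delta$-cover of size $C(R/\bar\delta)^d$, and
$$(R/\bar\delta)^2=(H^2/\epsilon)\min\{R,H^2/\epsilon\}.\tag{2}$$
This proves the upper bound in Theorem 6.1. ∎

## 8 Lower Bound Analysis

### 8.1 From Control to Tracking

Let $v_1,\dots,v_S\in\mathbb R^d$ be the unit vertices of a centered regular simplex. Then $\sum_sv_s=0$ and $\max_s\langle v_s,z\rangle\ge|z|/d$. Define $\Phi(z)=\frac1S\sum_se^{\langle v_s,z\rangle}$. It satisfies
$$\ln\Phi(z)\ge c\,\omega(z),\qquad\Phi(z+z')\le e^{|z'|}\Phi(z).\tag{3}$$
For the first inequality, note that $\ln\Phi$ is positive away from $0$, has a nondegenerate minimum at $0$, and is at least $|z|/d-\ln S$.

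**Definition 8.1 (Tracker).** Let $y_0\in\mathbb R^d$ be a random vector with finitely many values. Let $\Delta_1,\dots,\Delta_n\sim N(0,\tau I)$ be independent of each other and of $y_0$, and put $T=n\tau$. A *tracker* of width $W$ has nodes $M_t\in[W]$, where $M_0$ is a function of $y_0$ and $M_t=\psi_t(M_{t-1},\Delta_t)$ for measurable maps $\psi_t$. It outputs $x=x(M_n)\in\mathbb R^d$. The loss of any function $x$ of the inputs is
$$\operatorname{loss}(x)=\ln\mathbb E\,\Phi\Big(y_0+\sum_{t=1}^n\Delta_t-x\Big)\ge0.$$

**Proposition 8.2 (Tracking bound).** There is $c_0\in(0,1)$, depending only on $S$, with the following property. Suppose $\rho\ge\sqrt T$, and $y_0$ can be coupled with $Y_0\sim\operatorname{Unif}(\mathbb B_\rho)$ so that $\omega(Y_0-y_0)\le c_0T$. Then every tracker with loss at most $c_0T$ has width at least $c(\rho/\bar\tau)^d$.

### 8.2 Control the Motion of the Beta Vectors

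We prove Proposition 8.2. In this subsection $c$ and $C$ do not depend on $c_0$.

**Logarithmic coordinates.** Start the tracker at node $m$ at time $t$, and define its beta vector by
$$\beta_t(m)_s=\mathbb E\exp\Big\langle v_s,\sum_{j>t}\Delta_j-x(M_n)\Big\rangle.$$
There are unique $b_t(m)\in\mathbb R$ and $x_t(m)\in\mathbb R^d$ with
$$\ln\beta_t(m)_s=b_t(m)-\langle v_s,x_t(m)\rangle\quad\text{for all }s.$$
Let $\Delta\sim N(0,\tau I)$, $m'=\psi_t(m,\Delta)$ and $\xi=x_{t-1}(m)+\Delta-x_t(m')$. Conditioning on one input gives, for every $s$,
$$e^{b_{t-1}(m)}=\mathbb E\,e^{b_t(m')+\langle v_s,\xi\rangle}=\mathbb E\big[e^{b_t(m')}\Phi(\xi)\big].\tag{4}$$
The second equality follows by averaging the first over $s$. Since $b_n=0$ and $\Phi\ge1$, all $b_t$ are nonnegative. Also $e^{\operatorname{loss}}=\mathbb E[e^{b_0(M_0)}\Phi(y_0-x_0(M_0))]$, so Jensen's inequality gives
$$\mathbb E\big[b_0(M_0)+\ln\Phi(y_0-x_0(M_0))\big]\le c_0T.\tag{5}$$

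**Steering the inputs.** Take independent $G_t\sim N(0,\tau I)$, independent of $(y_0,Y_0)$. Write $\mathbb E_t$ for expectation given $(y_0,Y_0,G_1,\dots,G_t)$. We now feed the tracker the inputs $G_t+\theta_t$, where $\theta_t$ is a function of the past chosen below. Let
$$X_t=x_t(M_t),\qquad Y_t=Y_0+\sum_{j\le t}G_j,\qquad U_t=Y_t-X_t.$$
With $\xi_t$ the value of $\xi$ at step $t$,
$$X_t=X_{t-1}+G_t+\theta_t-\xi_t,\qquad U_t=U_{t-1}-\theta_t+\xi_t.$$

The relative entropy of $N(\theta_t,\tau I)$ with respect to $N(0,\tau I)$ is $|\theta_t|^2/(2\tau)$. Apply the Donsker–Varadhan inequality $\ln\mathbb E_Pe^f\ge\mathbb E_{P'}f-\mathrm{KL}(P'\|P)$ to both expressions in (4). It shows that
$$j_t:=b_{t-1}(M_{t-1})-\mathbb E_{t-1}b_t(M_t)+\frac{|\theta_t|^2}{2\tau}$$
is at least $\max_s\langle v_s,\mathbb E_{t-1}\xi_t\rangle$ and at least $\mathbb E_{t-1}\ln\Phi(\xi_t)$. By (3), we can fix $\Lambda\ge2$, depending only on $S$, such that $4\omega\le\Lambda\ln\Phi$ and
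$$\mathsf e_t:=|\mathbb E_{t-1}\xi_t|+\mathbb E_{t-1}\omega(\xi_t)\le\Lambda j_t/3.\tag{6}$$

Let $\phi(z)=|z|^2/2$ for $|z|\le1$, and $\phi(z)=|z|-1/2$ otherwise. Then $\phi\le\omega$. Its gradient is $1$-Lipschitz and has norm $\min\{1,|z|\}$. Its first-order Taylor remainder in direction $\xi$ is therefore at most $2\omega(\xi)$, which gives
$$\mathbb E_{t-1}\phi(U_t)\le\phi(U_{t-1}-\theta_t)+2\mathsf e_t.\tag{7}$$

Choose $\theta_t=(\tau/\Lambda)\nabla\phi(U_{t-1})$, except that $\theta_t=0$ when $\tau>1$ and $|U_{t-1}|<2\tau$. Set
$$\chi(z)=\begin{cases}\min\{1,|z|^2\},&\tau\le1,\\\mathbf 1\{|z|\ge2\tau\},&\tau>1.\end{cases}$$
Then
$$\phi(U_{t-1})-\phi(U_{t-1}-\theta_t)-\frac{\Lambda|\theta_t|^2}{2\tau}\ge\frac\tau{4\Lambda}\chi(U_{t-1}).\tag{8}$$
Indeed, for $\tau\le1$ the left side is at least $\frac\tau{2\Lambda}(1-\frac\tau\Lambda)|\nabla\phi(U_{t-1})|^2$. For $\tau>1$ and $|U_{t-1}|\ge2\tau$, it equals $\tau/(2\Lambda)$.

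Combining (6), (7) and (8),
$$\mathbb E_{t-1}\big[\phi(U_t)+\Lambda b_t(M_t)\big]\le\phi(U_{t-1})+\Lambda b_{t-1}(M_{t-1})-\mathsf e_t-\frac\tau{4\Lambda}\chi(U_{t-1}).$$
This potential is nonnegative. We have $\phi(U_0)\le4c_0T+\Lambda\ln\Phi(y_0-X_0)$, so by (5) its initial mean is at most $(4+\Lambda)c_0T$. Summing over $t$,
$$\mathbb E\phi(U_0)+\sum_{t=1}^n\mathbb E\big[\mathsf e_t+\tau\chi(U_{t-1})\big]\le Cc_0T.\tag{9}$$

**Large steps ($\tau>1$).** If $c_0$ is small, (9) gives a time $t$ with $\mathbb P(|Y_t-X_t|<2\tau)\ge1/2$. The density of $Y_t$ is at most $1/|\mathbb B_\rho|$, and $X_t$ takes at most $W$ values. Hence $W(2\tau/\rho)^d\ge1/2$, as required.

**Small steps ($\tau\le1$).** We select a window $\{t_0+1,\dots,t_0+N\}$ of total variance $D=N\tau\le2$ such that
$$\mathbb E\chi(U_{t_0})+\sum_{t\text{ in the window}}\mathbb E\big[\mathsf e_t+\tau\chi(U_{t-1})\big]\le Cc_0D.\tag{10}$$
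If $T\le2$, take $t_0=0$ and $N=n$, and use (9) with $\chi\le2\phi$. Otherwise take $N=\lfloor1/\tau\rfloor\le n/2$, so that $D\in[1/2,1]$. By (9), inequality (10) then holds on average over $t_0\in\{0,\dots,n-N\}$, and hence for some $t_0$.

Within the window, $X_t/\sqrt D$ moves by $N(0,I/N)$ increments plus perturbations $\zeta_t=(\theta_t-\xi_t)/\sqrt D$. Since $D\le2$,
$$|\mathbb E_{t-1}\zeta_t|+\mathbb E_{t-1}\omega(\zeta_t)\le5|\theta_t|/\sqrt D+C\mathsf e_t/D.$$
Also $|\theta_t|\le\tau\sqrt{\chi(U_{t-1})}$. Cauchy–Schwarz and (10) give $\sum_t\mathbb E|\theta_t|\le C\sqrt{c_0}\,D$, and therefore
$$\mathbb E\min\{1,|U_{t_0}|/\sqrt D\}+\sum_t\mathbb E\big[|\mathbb E_{t-1}\zeta_t|+\omega(\zeta_t)\big]\le C\sqrt{c_0}.$$

Put $Y=Y_{t_0}/\sqrt D$ and $B=\mathbb B_{\rho/(2\sqrt D)}$. For $u\in(0,1]$, the vector $Y+N(0,uI)$ is a rescaling of $Y_0$ plus Gaussian noise of variance at most $T\le\rho^2$ per coordinate. Its density on $B$ is thus at least $p/|B|$, where $p=2^{-d}\,\mathbb P(|N(0,I)|\le1/2)$. For small $c_0$, Lemma A.4 applies and gives
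$$W\ge c|B|N^{d/2}\asymp(\rho/\sqrt\tau)^d.\qquad∎$$

### 8.3 Sum Up the Loss

From now on $c_0$ is fixed. Let $Q$ and the quantizers $q_u$ come from Lemma A.2 with $\eta=c_0/8$. Each $q_u$ takes at most $C$ values. Put $C_1=1+\sqrt d\,Q$.

**The listening phase.** Fix $n,T,\rho$ with $\bar T\le\rho$, and let $\tau=T/n$. Take a $c_0\bar T$-net of $\mathbb B_\rho$ and close it under the symmetries of the simplex. This gives a set $\mathcal Y\subset\mathbb B_\rho$ of size at most $C(\rho/\bar T)^d$.

Let $y_0$ be the point of $\mathcal Y$ nearest to $Y_0\sim\operatorname{Unif}(\mathbb B_\rho)$, and let $\nu$ be its law. This coupling satisfies the hypothesis of Proposition 8.2. By symmetry, $z_0=\mathbb Ee^{\langle v_s,y_0\rangle}\le e^\rho$ does not depend on $s$.

The hidden state $s$ is uniform on $[S]$. During steps $1,\dots,n+1$ it does not change, and no reward is paid. The observations are conditionally independent given $s$:

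- the first equals $y\in\mathcal Y$ with probability $\nu(y)e^{\langle v_s,y\rangle}/z_0$;
- the next $n$ are $q_\tau(\Delta_t)$, with $\Delta_t\sim N(\tau v_s,\tau I)$;
- all later ones are blank.

The action set is $\mathcal Y+\operatorname{range}(q_T)\subset\mathbb B_{C_1\rho}$. Thus $A,O\le C(\rho/\bar T)^d$.

**Change of measure.** Use the inputs of Definition 8.1 as the reference model. The likelihood ratio of state $s$ is $z_0^{-1}\exp(\langle v_s,y_0+\sum_t\Delta_t\rangle-T/2)$. So every function $x$ of the observations satisfies
$$\operatorname{cost}(x):=\mathbb E\,e^{-\langle v_s,x\rangle}=z_0^{-1}e^{-T/2}e^{\operatorname{loss}(x)}.\tag{11}$$
By Lemma A.2, the action $x^\star=y_0+q_T(\sum_tq_\tau(\Delta_t))$ has loss at most $c_0T/8$. During this phase a controller is a tracker. Suppose its width is below $c(\rho/\bar\tau)^d$ and $x$ is a function of its node at step $n+2$. Proposition 8.2 and (11) then give
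$$\operatorname{cost}(x)\ge e^{c_0T/2}\operatorname{cost}(x^\star),\qquad\operatorname{cost}(x^\star)\ge e^{-\rho-T/2}.\tag{12}$$

**Risk aversion ($\gamma H<-1$).** Set
$$n=\lfloor H/4\rfloor,\quad H'=H-n-1\ge H/2,\quad\rho=\frac{|\gamma|H'}{2C_1},\quad T=\frac{4|\gamma|\epsilon}{c_0}.$$
Since $|\gamma|H>1$, we have $\bar T\le C\sqrt{\epsilon/H}\,|\gamma|H$. This is at most $\rho$ when $\epsilon\le cH$.

In the last $H'$ steps the state stays fixed and the reward is
$$r_h(s,a)=\frac12+\frac{\langle v_s,a\rangle}{|\gamma|H'}\in[0,1].$$
Then $\mathcal Z=e^{\gamma H'/2}\operatorname{cost}(x)$, where $x$ is the average of those $H'$ actions. The observations are blank, so $x$ is a function of the node at step $n+2$. Compare with the policy that repeats $x^\star$. By (12), a controller of width below $c(\rho/\bar\tau)^d$ loses at least $c_0T/(2|\gamma|)=2\epsilon$.

Here $\rho\asymp R$ and $\tau\asymp\delta$, so (2) gives the claimed bound. Also $\rho/\bar T\le CH/\epsilon$, which bounds $A$ and $O$.

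**Near neutrality and risk seeking ($\gamma H\ge-1$).** Let $\ell=H$ if $|\gamma|H\le1$, and $\ell=\max\{8,\lfloor1/\gamma\rfloor\}$ otherwise. Set
$$k=\lfloor H/\ell\rfloor\ge1,\quad n=\lfloor\ell/4\rfloor,\quad\rho=1/C_1,\quad g=\tfrac12\min\{\ell,1/|\gamma|\}\asymp\kappa H.$$
The episode consists of $k$ blocks of length $\ell$, followed by steps without reward. Each block draws a fresh uniform state and begins with a listening phase, with $T\le\rho^2$ chosen below.

At step $n+2$ of a block, action $a$ sends state $s$ to state $1$ with probability $e^{-1-\langle v_s,a\rangle}\le1$, and otherwise to state $2$. The state then stays fixed. State $2$ pays a total of $g$ over the remaining $\ell-n-2\ge\ell/2$ steps, and nothing else is paid.

The probability of missing this payment is $P=\operatorname{cost}(a)/e$. The value of the block is
$$f(P)=\frac1\gamma\ln\big(P+(1-P)e^{\gamma g}\big),\qquad-f'(P)\ge\frac{1-e^{-|\gamma|g}}{|\gamma|}\ge\frac g2.$$
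Let $P^\star=\operatorname{cost}(x^\star)/e$. By (12), a controller of width below $c(n/T)^{d/2}$ has $P\ge P^\star+cT$, whichever node it starts the block in. Conditioning successively on the earlier blocks gives $J\le k\,(f(P^\star)-cgT)$. Playing $x^\star$ in every block attains $kf(P^\star)$.

Take $T=C\epsilon/(kg)$, so that the gap exceeds $\epsilon$. The required width is at least
$$c(nkg/\epsilon)^{d/2}\asymp(\kappa H^2/\epsilon)^{d/2},$$
and again $\rho/\bar T\le CH/\epsilon$.

It remains to check $T\le\rho^2$. If $\gamma\le1$, then $kg\asymp H$, so this follows from $\epsilon\le cH$. If $\gamma>1$, then $kg\asymp H/\gamma$. The condition can then fail only when $\kappa H^2/\epsilon\le C$, in which case the trivial bound $W^\star\ge1$ suffices. This completes the proof of Theorem 6.1. ∎

### 8.4 A Time-Homogeneous Example

We prove Theorem 6.2. Keep $\eta=c_0/8$, and set
$$\lambda=|\gamma|,\qquad\tau=\min\{1,\eta\lambda/(2dQ)\},\qquad\epsilon_0=2\eta\tau/\lambda.$$
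Each $s\in[S]$ has a *listening* copy and a *deaf* copy. The process starts in a uniformly chosen listening copy. The actions are $0$ and the $2d$ signed coordinate vectors. Action $0$ leaves the state unchanged, and any other action moves it to its deaf copy permanently.

A listening copy emits $q_\tau(\Delta)$ with $\Delta\sim N(\tau v_s,\tau I)$. A deaf copy emits a blank. In both copies the reward is $\frac12+\frac12\langle v_s,a\rangle$.

Let $n=H-1$, $T=n\tau$ and $y_0=0$. Draw all $n$ Gaussian variables in advance, whether or not they are observed. The change of measure in (11) gives
$$J=\frac H2+\frac T{2\lambda}-\frac{\operatorname{loss}(x)}\lambda,\qquad x=\frac\lambda2\sum_{h=1}^Ha_h.\tag{13}$$

**Upper bound.** Play $0$ for $n'=\lceil(1-\eta)n\rceil$ steps and store the running sum of the observations. This sum takes $O(H^d)$ values. Then compute $\widehat\Sigma=q_{n'\tau}(\sum_{t\le n'}q_\tau(\Delta_t))$.

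For large $H$, the coordinates of $\widehat\Sigma$ are at most $QT$ in absolute value. At least $\eta n\ge2dQT/\lambda$ steps remain, which suffices to bring $x$ within $\lambda\sqrt d$ of $\widehat\Sigma$. Each unobserved increment adds $\tau/2$ to the loss. By Lemma A.2 and (3), for large $H$,
$$\operatorname{loss}(x)\le\eta T+\eta T/2+\lambda\sqrt d\le2\eta T.$$
Losses are nonnegative, so this controller is $\epsilon_0H$-optimal by (13).

**Lower bound.** By comparison with this controller, every $\epsilon_0H$-optimal controller has loss at most $2\eta T+\lambda\epsilon_0H\le6\eta T$. Let its width be $W$.

We build a tracker that simulates it until it reaches a node with a nonzero action. All later observations are blank, so $x$ is determined at that moment. The tracker stores $x$ rounded to within $\eta T$, and ignores its remaining inputs. If no such node is reached, it outputs $0$. Since $|x|\le\lambda H/2$, the number of extra nodes is bounded independently of $H$.

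By (3), this tracker has loss at most $7\eta T\le c_0T$. Apply Proposition 8.2 with $\rho=c_0T$, which exceeds $\sqrt T$ for large $H$. It gives $W+O(1)\ge c(c_0T/\sqrt\tau)^d=\Omega(H^d)$. ∎

**Discussion.** The asymmetry comes from the difference between a maximum and a minimum. After rescaling, a risk seeker's value is comparable to the largest coordinate of the risk belief, so much smaller coordinates can be ignored. A risk-averse agent must hedge against states whose weight is exponentially small. Its log-belief therefore matters across a $d$-dimensional region of diameter about $|\gamma|H$.

Theorem 6.2 has no counterpart for $\gamma\ge0$. For $\gamma>0$ this follows from Theorem 6.1. For $\gamma=0$, every fixed time-homogeneous POMDP has finite-memory strategies whose long-run average approaches the limit of its normalized finite-horizon values [9]. Bounded width then suffices at any fixed accuracy per step.

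## 9 Conclusion and Future Work

We have determined the number of beta vectors needed for near-optimal entropic-risk control, jointly in the risk level, horizon and accuracy. The exponential table of BVVI can be reduced to the size in Theorem 6.1 and, in the worst case, no further.

The lower bounds concern controllers and the values certified by backups. They do not cover agents that also store an exact real-valued belief. We have not optimized the constants in $S$. It also remains open whether the bound is tight for fixed $A$ and $O$ when $\epsilon/H$ tends to zero polynomially in $H$.

## Appendix A: Technical Lemmas

### A.1 Results from Convex Geometry

The following construction is due to Bronshteyn and Ivanov [14].

**Lemma A.1.** Let $\mathcal B\subset\mathbb R^S$ be a finite subset of a cube of side $D$, and let $\eta>0$. There is $\mathcal B'\subseteq\mathcal B$ of size at most $C(1+D/\eta)^{d/2}$ such that, for every $\sigma\in\mathbb R^S$, the maximum and minimum of $\langle\sigma,\cdot\rangle$ over $\mathcal B'$ are within $\eta|\sigma|$ of those over $\mathcal B$.

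*Proof.* Translate and divide by $D\sqrt S$, so that $\mathcal B$ lies in the unit ball. Let $\varrho^2=\eta/(D\sqrt S)$, and take a $\varrho$-net of the sphere of radius $2$, of size $C(1+1/\varrho)^d$. Project each net point onto $\operatorname{conv}\mathcal B$. For each projection, keep at most $S+1$ members of $\mathcal B$ whose convex hull contains it.

Let $|\sigma|=1$ and let $\beta\in\mathcal B$ maximize $\langle\sigma,\cdot\rangle$. Choose $t\ge1$ so that $z=\beta+t\sigma$ lies on the sphere. Let $z'$ be a net point within $\varrho$ of $z$, and let $\beta'$ be its projection. Since $\langle z'-\beta',\beta-\beta'\rangle\le0$,
$$t\langle\sigma,\beta-\beta'\rangle\le\langle z-z',\beta-\beta'\rangle-|\beta-\beta'|^2\le\varrho^2/4.$$
Some kept vector does at least as well as $\beta'$. For the minimum, replace $\sigma$ by $-\sigma$. ∎

### A.2 Quantization of Gaussian Observations

For an integer $Q$ and $u>0$, let $q_u$ clip each coordinate to $[-Q\bar u,Q\bar u]$ and round it toward zero to a multiple of $\bar u/Q$.

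**Lemma A.2.** For every $\eta\in(0,1)$ there is $Q=Q(\eta,d)$ such that, for all $n$ and $\tau$, independent $\Delta_t\sim N(0,\tau I)$ and $T=n\tau$,
$$\mathbb E\,\Phi\Big(\sum_t\Delta_t-q_T\Big(\sum_tq_\tau(\Delta_t)\Big)\Big)\le e^{\eta T}.$$

*Proof.* Suppose $\Gamma$ is symmetric and $\mathbb Ee^{\langle\theta,\Gamma\rangle}\le e^{u|\theta|^2/2}$ for all $\theta$. We claim that, for large $Q$,
$$\mathbb Ee^{2\langle v_s,\Gamma-q_u(\Gamma)\rangle}\le\mathbb E\cosh(2|\Gamma-q_u(\Gamma)|)\le e^{\eta u}.\tag{14}$$
The first inequality holds because $q_u$ is odd.

On the event $|\Gamma|\le Q\bar u$, the error is at most $\sqrt d\,\bar u/Q$. Since $\ln\cosh\le\omega$, the integrand is then at most $e^{\eta u/2}$ once $Q\ge4\sqrt d/\eta$.

On the complement, the error is at most $|\Gamma|$. There $V=|\Gamma|^2/u$ satisfies $V>Q^2$ and $|\Gamma|\le V/Q$. Using $\cosh2y-1\le2y^2e^{2y}$,
$$\mathbb E\big[\cosh(2|\Gamma|)-1;\ |\Gamma|>Q\bar u\big]\le2u\,\mathbb E\big[Ve^{2V/Q};\ V>Q^2\big].$$
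The Chernoff bound gives $\mathbb P(V>y)\le2de^{-y/(2d)}$. So the right side is at most $\eta u/2$ for large $Q$, uniformly in $u$. Finally $e^{\eta u/2}+\eta u/2\le e^{\eta u}$, which proves (14).

Inequality (14) applies to each $\Delta_t$ with $u=\tau$. It also applies to $\sum_tq_\tau(\Delta_t)$ with $u=T$, because the quantized coordinates are independent, symmetric, and no larger in absolute value than the Gaussian ones. Split the total error into the errors of $q_\tau$ and the error of $q_T$. For each $s$, Cauchy–Schwarz and independence bound its exponential moment in direction $v_s$ by $(e^{n\eta\tau}e^{\eta T})^{1/2}=e^{\eta T}$. Average over $s$. ∎

### A.3 Results from Harmonic Analysis

Let $\mathsf g_u$ be the density of $N(0,uI)$, with $\mathsf g_0$ the point mass at $0$. We use the weak-type $(1,1)$ estimate for the heat equation.

**Theorem A.3** (Parabolic Calderón–Zygmund estimate; [16], see also [17, Ch. I, §5]). Let $F$ be smooth on $\mathbb R\times\mathbb R^d$, with all derivatives bounded and integrable, and with time support in a compact subset of $(0,1)$. Put $w(u,\cdot)=\int_0^u\mathsf g_{u-u'}*F(u',\cdot)\,du'$. For every spatial multi-index $\alpha$ with $|\alpha|\le2$ and every $y>0$,
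$$\big|\{(u,x)\in(0,1)\times\mathbb R^d:|\partial^\alpha w(u,x)|>y\}\big|\le C\|F\|_{L^1}/y.$$

Only the case $|\alpha|=2$ needs singular integrals. The other cases follow from $\int_0^1\|\partial^\alpha\mathsf g_u\|_1du\le C$ and Markov's inequality. The idea of using a weak-type estimate to prevent a measure from concentrating appears in [18].

**Lemma A.4 (A nearly Gaussian walk takes many values).** For each $p\in(0,1]$ there is $\eta_0=\eta_0(d,p)\in(0,1)$ with the following property. Let $X_t=X_{t-1}+G_t+\zeta_t$, $t\in[N]$, with all terms adapted to a filtration $(\mathcal F_t)$, where $G_t\sim N(0,I/N)$ is independent of $\mathcal F_{t-1}$. Let $Y$ be $\mathcal F_0$-measurable with law $\nu$. Suppose that $\nu*\mathsf g_u\ge p/|B|$ on a ball $B$ for all $u\in(0,1]$, and that
$$\mathbb E\min\{1,|X_0-Y|\}+\sum_{t=1}^N\mathbb E\big[|\mathbb E_{t-1}\zeta_t|+\omega(\zeta_t)\big]\le\eta_0.$$
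If each $X_t$ takes at most $W$ values, then $W\ge c|B|N^{d/2}$.

*Proof.* **Step 1: the laws nearly solve the heat equation.** Let $P_t$ be the law of $X_t$. Put $\lambda_0=P_0-\nu$ and $\lambda_t=P_t-P_{t-1}*\mathsf g_{1/N}$. Let $\varphi$ be a $C^2$ function whose derivatives of orders $0$, $1$ and $2$ are bounded by $1$ and vanish at infinity.

We have $|\int\varphi\,d\lambda_0|\le C\,\mathbb E\min\{1,|X_0-Y|\}$. For $t\ge1$, expand $\varphi$ at $X_{t-1}+G_t$, and then replace the gradient there by the gradient at $X_{t-1}$. This gives
$$\Big|\int\varphi\,d\lambda_t\Big|\le C\,\mathbb E\big[\omega(\zeta_t)+|\mathbb E_{t-1}\zeta_t|+\min\{1,|G_t|\}\,|\zeta_t|\big].$$
Now $\min\{1,|G|\}|\zeta|\le\sqrt{\eta_0}\,|G|^2+\omega(\zeta)/\sqrt{\eta_0}$, and $\sum_t\mathbb E|G_t|^2=d$. So the norms of the $\lambda_t$, as functionals on this space of functions, sum to at most $C\sqrt{\eta_0}$.

Embed the space in a product of copies of $C_0(\mathbb R^d)$ by $\varphi\mapsto(\partial^\alpha\varphi)_{|\alpha|\le2}$. The Hahn–Banach and Riesz theorems give finite signed measures with
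$$\lambda_t=\sum_{|\alpha|\le2}\partial^\alpha\mu_{t,\alpha},\qquad\sum_{t,\alpha}\|\mu_{t,\alpha}\|_{\rm TV}\le C\sqrt{\eta_0}.$$

**Step 2: the smoothed laws are spread out.** For $0\le t<N$, let $k_t$ be a smooth probability density supported in $((t+\frac14)/N,(t+\frac12)/N)$. Define
$$F_\alpha(u,\cdot)=\sum_{t=0}^{N-1}k_t(u)\,\mathsf g_{u-t/N}*\mu_{t,\alpha},$$
and let $w_\alpha$ be the corresponding function in Theorem A.3. Then $\|F_\alpha\|_1\le C\sqrt{\eta_0}$. For $u\in I_t=((t+\frac12)/N,(t+1)/N)$, telescoping gives
$$P_t*\mathsf g_{u-t/N}-\nu*\mathsf g_u=\sum_{j\le t}\lambda_j*\mathsf g_{u-j/N}=\sum_\alpha\partial^\alpha w_\alpha(u,\cdot).$$
By Theorem A.3, the set of $(u,x)$ where $|\sum_\alpha\partial^\alpha w_\alpha|>p/(2|B|)$ has measure at most $C\sqrt{\eta_0}\,|B|/p$. Choose $\eta_0<p/8$ small enough that this is at most $|B|/16$.

Each $I_t$ has length $1/(2N)$. So for at least $N/2$ indices $t$, some $u\in I_t$ has an exceptional slice of volume at most $|B|/4$. For these $t$ and $u$,
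$$P_t*\mathsf g_{u-t/N}\ge\frac p{2|B|}\quad\text{on a set of volume at least }\frac34|B|.$$
This measure gives mass at least $p/4$ to the complement of every set of volume at most $|B|/4$. Further convolution averages over translates and preserves this property. Hence the law $P_t*\mathsf g_{1/N}$ of $X_t+G_{t+1}$ has it too.

**Step 3: rounding is costly.** Let $E_t$ be the union of the balls of radius $N^{-1/2}$ around the values of $X_{t+1}$. Suppose that $W|\mathbb B_1|N^{-d/2}\le|B|/4$. For each index from Step 2, $X_t+G_{t+1}\notin E_t$ with probability at least $p/4$. On that event $\omega(\zeta_{t+1})\ge1/N$. Therefore
$$\sum_t\mathbb E\,\omega(\zeta_t)\ge\frac N2\cdot\frac p4\cdot\frac1N=\frac p8>\eta_0,$$
which contradicts the hypothesis. ∎
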